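# Convergent Higher-Order Moment-Closures for Epidemic Decay Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exponential rate at which the stochastic susceptible-infected-susceptible (SIS) process dies out on a strongly connected network with $n$ nodes. For each order $k\le n$, we bound this decay rate from below using a Metzler matrix of dimension at most $n^k$. The bounds increase strictly with $k$ and are exact at $k=n$. The second is at least as tight as the second-order bound of Ogura and Preciado and the later non-backtracking bound. We then prove error estimates that do not depend on $n$. For directed networks with unit recovery rates, in which each node is infected at total rate at most $\alpha\le1$, the error is at most $\min\{k\alpha^k,2/k\}$. The order $1/k$ is optimal at $\alpha=1$, and uniform convergence fails for every $\alpha>1$. For symmetric infection rates no smallness condition is needed: the error decays as a power of $k$, with constants determined by the decay rate and a bound on the total rates at a node. For symmetric networks with hubs, a second deterministic construction reaches any fixed accuracy in polynomial time, provided that the spectral radius of the infection matrix and the recovery rates are bounded.

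## 1. Introduction

An SIS epidemic on a finite contact network eventually disappears, and its *decay rate* measures how quickly. This rate is a common objective in the design of containment strategies. It is an eigenvalue of a Markov generator with $2^n$ states, so in practice it is replaced by a tractable lower bound. The usual choice is the first-order mean-field bound $\rho_1$. Ogura and Preciado [1] closed the moment equations at second order and obtained a bound $\rho_2>\rho_1$ from an $n^2\times n^2$ Metzler matrix. Masuda, Preciado and Ogura [2] found another second-order bound, based on the non-backtracking matrix, which was tighter than $\rho_2$ in their simulations.

However, these results compare one bound with another. They do not say how far either bound is from the true decay rate. They also leave open whether moments of a fixed order can determine the decay rate to a prescribed accuracy on arbitrarily large networks.

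This paper addresses both questions. We define an optimal closure of each order $k$, computable by linear programming, and show that the resulting bounds increase strictly from $\rho_1$ to the exact rate. For $n\ge3$, the third bound is strictly tighter than those of [1] and [2]. We then bound the error independently of $n$ in two settings. The first consists of directed networks in which no node is infected at a total rate exceeding its recovery rate. The second consists of networks with symmetric infection rates whose total at each node is bounded by an arbitrary constant. It includes networks with $\rho_1\le0$, where the mean-field bound gives no information. A counterexample shows that the two restrictions cannot both be removed.

Several related methods are known. Pairwise bounds for the discrete-time model appear in [3], and semidefinite bounds on moment trajectories in [4]. The monotonicity behind our closure is the submodularity of the contact process. Griffeath [5] and Ziezold and Grillenberger [6] used this property and finite truncations to bound lattice critical values; see also [7, Chapter VI]. Closest to our linear program is that of Cho [8], who excludes trial values of the decay rate of the lattice contact process using positivity of local probabilities. We are not aware of an error estimate for the decay rate, uniform over networks, for any of these methods. Our proofs borrow the row-wise optimization of Perron eigenvalues [9], size-biasing along a distinguished path [10], and the finite-memory approximation of self-avoiding walks [11].

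Section 2 describes the model and the known bounds. Section 3 states the results and proves the main theorem, with one estimate deferred to Appendix A. Section 4 gives examples that show its limits. Networks with hubs are treated in Appendix B.

### 1.1. Mathematical preliminaries

We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ denotes the Euclidean norm and its operator norm. A square matrix is *Metzler* if it has no negative off-diagonal entry. The largest real part of an eigenvalue of $A$ is denoted by $\lambda_{\max}(A)$. An index $x$ *leads to* $y$ if a chain of positive off-diagonal entries $A_{xx'},A_{x'x''},\dots$ ends at $y$.

**Lemma 1.** *Let $A$ be Metzler, and let $u\ge0$ be nonzero.*

1. *If $Au\ge\mu u$, then $\lambda_{\max}(A)\ge\mu$. The inequality is strict if, in addition, $A$ is irreducible and $Au\ne\mu u$.*
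2. *If $Au=\mu u$ and $u$ is positive, then $\lambda_{\max}(A)=\mu$.*

*Proof.* Since $e^{At}\ge0$, the first hypothesis gives $e^{At}u\ge e^{\mu t}u$. For strictness, multiply $Au-\mu u$ by a positive left Perron vector. Under the second hypothesis, $e^{At}u=e^{\mu t}u$ bounds every entry of $e^{At}$ by a multiple of $e^{\mu t}$. ∎

We use two facts about a Poisson process $\omega$ with intensity $\pi$ [12, Chapters 4 and 20].

* **Mecke formula.** For $F\ge0$, the expected sum of $F(x_1,\dots,x_m,\omega)$ over ordered tuples of distinct points of $\omega$ equals $\int E[F(x_1,\dots,x_m,\omega\cup\{x_1,\dots,x_m\})]\,\pi^m(dx)$.
* **Harris inequality.** Split the underlying space into two parts. Call a function *increasing* if it cannot decrease when points are added to the first part or removed from the second. Then bounded increasing functions are nonnegatively correlated.

## 2. Problem Statement

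The nodes are $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. An infected node $i$ recovers at rate $\delta_i>0$. An infected node $j$ infects a susceptible node $i$ at rate $b_{ij}\ge0$. Throughout, $B=[b_{ij}]$ has zero diagonal and is irreducible, that is, the network is strongly connected. The model of [1] is the case $b_{ij}=\beta_ia_{ij}$, where $[a_{ij}]$ is an adjacency matrix. We put
$$D=\operatorname{diag}(\delta_1,\dots,\delta_n),\qquad b_i=\sum_jb_{ij},\qquad \delta_S=\sum_{i\in S}\delta_i,\qquad b_{Sl}=\sum_{i\in S}b_{il},$$
and write $\delta_{\min},\delta_{\max}$ for the extreme recovery rates. Let $x_i(t)$ be the indicator that $i$ is infected at time $t$, and let $p_i(t)=E[x_i(t)]$.

**Definition 2.** The *decay rate* $\rho$ is the supremum of those $\epsilon$ for which $p_i(t)=O(e^{-\epsilon t})$ for every node and every initial state.

The generator restricted to nonempty infected sets is irreducible. By the Perron–Frobenius theorem, the probability of surviving to time $t$ from a nonempty set lies between two positive multiples of $e^{-\rho t}$. In particular, $0<\rho\le\delta_{\min}$.

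We use the graphical representation of the process [7]. Let $\omega$ consist of independent Poisson processes of *arrows* from $j$ to $i$, at rate $b_{ij}$, and of *recovery marks* at $i$, at rate $\delta_i$. A path is a right-continuous step function with values in $\mathcal V$. It is *open* if all its jumps follow arrows and it meets no recovery mark. We write $(j,s)\to(i,t)$ if an open path, with jumps in $(s,t]$, joins these points. Such events are increasing, with the arrows as the first part of $\omega$.

A node is infected exactly when an open path reaches it from an initially infected node. Let $P_t(i,j)=\Pr((j,0)\to(i,t))$. Union bounds give $P_{s+t}\le P_sP_t$ and $P_t\le e^{(B-D)t}$. Together with the survival estimate above, this yields
$$\lambda_{\max}(P_t)\ge e^{-\rho t},\qquad \sup_{t\ge0}e^{\rho t}\|P_t\|<\infty,\tag{1}$$
as well as the first-order bound $\rho\ge\rho_1=-\lambda_{\max}(B-D)$.

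We denote the bound of [1] by $\rho_2$ and that of [2, Theorem 2] by $\rho_{\rm nb}$. Their matrices are recalled in Subsection 3.1. Both leave a gap even on very small networks.

**Example 3.** On a triangle, let $\delta_i=1$ and $b_{ij}=0.45$ for $i\ne j$. Then $\rho_1=0.1$ and $\rho_2=\rho_{\rm nb}=(3-\sqrt{4.6})/2\approx0.43$. The number of infected nodes is a birth–death chain, from which $\rho\approx0.51$.

## 3. Main Result

For $1\le k\le n$, let
$$\mathcal X_k=\{(j,S): j\in\mathcal V,\ S\subset\mathcal V-j,\ |S|<k\}.$$
This set has at most $n^k$ elements. Every function $w$ on $\mathcal X_k$ is given the value $w(j,S)=0$ when $j\in S$. Define the Metzler matrix $\mathcal Q$ on $\mathcal X_n$ by
$$\begin{aligned}(\mathcal Qw)(j,S)={}&-\delta_jw(j,S)+\sum_{i\in S}\delta_i\,[w(j,S-i)-w(j,S)]\\&+\sum_{l\notin S}b_{Sl}\,[w(j,S+l)-w(j,S)]+\sum_lb_{jl}\,w(l,S+j).\end{aligned}\tag{2}$$
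The moments $q(j,S)=E[x_j\prod_{i\in S}(1-x_i)]$ satisfy $dq/dt=\mathcal Qq$. The four terms account, in order, for the recovery of $j$, a recovery in $S$, an infection in $S$, and the infection of $j$.

The rows indexed by $\mathcal X_k$ involve only variables in $\mathcal X_{k+1}$, and deleting a node from $S$ can only increase $q(j,S)$. A *closure rule* $\sigma$ of order $k$ replaces each variable $(j,S)$ with $|S|=k$ that occurs in these rows by $(j,S-i)$ for some $i\in S$. The choice may differ between rows. The result is a Metzler matrix $\mathcal A_\sigma$ on $\mathcal X_k$. We define
$$r_k=\max_\sigma\bigl(-\lambda_{\max}(\mathcal A_\sigma)\bigr),$$
and put $r_k=r_n$ for $k>n$. The following theorem is our main result.

**Theorem 4.**

1. *For every strongly connected network,*
$$\rho_1=r_1<r_2<\dots<r_n=\rho.\tag{3}$$
*Moreover, $r_2\ge\rho_{\rm nb}$, and $r_2\ge\rho_2$ in the model of [1].*

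2. *Suppose that $b_i\le\alpha\delta_i$ for all $i$, where $\alpha\le1$. Put $\nu=\delta_{\max}/\delta_{\min}-1+\alpha$. Then, for all $k$,*
$$\rho-r_k\le\delta_{\min}\min\Bigl\{\nu\prod_{s=1}^{k-1}\Bigl(\alpha+\frac\nu s\Bigr),\ \frac{(1+\nu)^2}{2k}\Bigr\}.\tag{4}$$
*In particular, if all recovery rates equal $\delta$, then $\rho-r_k\le\delta\min\{k\alpha^k,2/k\}$.*

3. *Suppose instead that $B$ is symmetric. Let $\Lambda\ge\max\{\delta_{\min},b_1,\dots,b_n\}$ and $\kappa=\Lambda/\rho$. Then, for all $k$,*
$$\rho-r_k\le\rho\,(220\kappa)^{16\kappa}\,k^{-1/(4\kappa)}.\tag{5}$$
*Consequently, $\rho-\max\{r_k,0\}\le\eta\Lambda$ whenever $0<\eta\le1$ and $k\ge(220/\eta)^{68/\eta^2}$.*

On a network with hubs, $\Lambda$ can be much larger than $\lambda_{\max}(B)$. The next theorem covers this case, at the price of giving up the Metzler form. It is proved in Appendix B.

**Theorem 5.** *For each $\eta\in(0,1]$ there is an integer $k$, depending only on $\eta$, with the following property. Let $B$ be symmetric and let $L\ge\max\{\lambda_{\max}(B),\delta_{\max}\}$. Then the moment equations of order at most $k$ yield a number $\tilde r$ with*
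$$\rho-\eta L\le\tilde r\le\rho.$$
*It is an explicit function of the norm of an $n\times n$ matrix, which is computed deterministically in $n^{O(k)}$ arithmetic operations.*

We prove the three parts of Theorem 4 in turn.

### 3.1. Proof of the ordering (3)

Call $w$ *monotone* if $w\ge0$ and $w(j,S)$ is nonincreasing in $S$. A monotone function $u$ on $\mathcal X_k$ has the monotone extension
$$\bar u(j,S)=\min\{u(j,S'):S'\subset S,\ |S'|<k\}$$
to $\mathcal X_n$. For $|S|=k$ we have $\bar u(j,S)=\min_{i\in S}u(j,S-i)$. Hence, on $\mathcal X_k$,
$$\mathcal A_\sigma u\ge\mathcal Q\bar u\quad\text{for every }\sigma,\text{ with equality for some }\sigma.\tag{6}$$

Under any $\mathcal A_\sigma$, the recovery terms lead from $(j,S)$ to $(j,\emptyset)$. Also, $(j,\emptyset)$ leads to $(l,\emptyset)$ whenever $b_{jl}>0$. Since $B$ is irreducible,
$$\text{every index of }\mathcal A_\sigma\text{ leads to every }(l,\emptyset).\tag{7}$$

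**Lemma 6.** *There is a positive function $u$ on $\mathcal X_k$, strictly decreasing in $S$, such that $\mathcal Q\bar u=-r_ku$ on $\mathcal X_k$.*

*Proof.* Let $c=\sum_i(\delta_i+b_i)$. Put $S^{il}=S+l$ if $i\in S$, and $S^{il}=S$ otherwise. Then (2) becomes
$$(\mathcal Qw+cw)(j,S)=\sum_{i\ne j}\delta_iw(j,S-i)+\sum_{i,l}b_{il}w(j,S^{il})+\sum_lb_{jl}w(l,S+j).\tag{8}$$
If $w$ is monotone, each term on the right is nonnegative and nonincreasing in $S$. Thus the continuous map $u\mapsto u+(\mathcal Q\bar u+c\bar u)|_{\mathcal X_k}$ sends nonzero monotone functions to nonzero monotone functions. Normalize the sum of the entries to one. Brouwer's theorem then gives a monotone $u\ne0$ and a real $\mu$ with $\mathcal Q\bar u=\mu u$ on $\mathcal X_k$.

By (6), $\mathcal A_\sigma u\ge\mu u$ for all $\sigma$, with equality for some rule $\sigma^*$. If $u$ vanishes at an index, it vanishes at every index to which that one leads under $\mathcal A_{\sigma^*}$. By (7) and monotonicity, this would force $u=0$. So $u$ is positive, and Lemma 1 gives $\mu=-r_k$.

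Suppose that $u(j,S+i)=u(j,S)$, where $i\notin S$ and $(j,S+i)\in\mathcal X_k$. Then the right-hand sides of (8) for $w=\bar u$ agree at these two indices, and they must agree term by term. The first sum lets us delete the elements of $S$ one at a time, so $u(j,\{i\})=u(j,\emptyset)$.

The second sum now gives $\bar u(j,\{i,l\})=u(j,\emptyset)>0$ whenever $b_{il}>0$. Hence $l\ne j$ and $u(j,\{l\})=u(j,\emptyset)$. Repeating this along a chain of positive entries of $B$ from $i$ to $j$ gives a contradiction. ∎

*The endpoints.* For $k=1$ the only closed matrix is $B-D$, so $r_1=\rho_1$. For $k=n$ it is $\mathcal Q$, and $q(t)=e^{\mathcal Qt}q(0)$ gives $\rho\ge r_n$. Conversely, a uniformly random initial state makes $q(0)$ positive, while $q(t)=O(e^{-\rho t})$. Since $e^{\mathcal Qt}\ge0$, we obtain $e^{\mathcal Qt}=O(e^{-\rho t})$, so $r_n\ge\rho$.

*Strict increase.* Let $k<n$, and let $v$ be the restriction to $\mathcal X_k$ of the function given by Lemma 6 at order $k+1$. For any rule $\sigma$ of order $k$ we have $\mathcal A_\sigma v\ge-r_{k+1}v$. The inequality is strict in every row where a replacement was made.

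Let $\mathcal C$ be the set of indices to which $(1,\emptyset)$ leads under $\mathcal A_\sigma$. Its rows have no nonzero entries outside $\mathcal C$, and the block on $\mathcal C$ is irreducible by (7). We claim that some row in $\mathcal C$ contains a replacement.

Otherwise, $\mathcal C$ would contain every index to which $(1,\emptyset)$ leads under $\mathcal Q$. Take a spanning tree directed away from node $1$ whose edges $(i,i')$ satisfy $b_{ii'}>0$, and let $l$ be a leaf. The last term of (2) moves $j$ along the tree to $l$, adding the nodes it leaves to $S$. The third term then adds all remaining nodes other than $l$. So $(1,\emptyset)$ leads to $(l,\mathcal V-l)\notin\mathcal X_k$, which proves the claim.

Lemma 1, applied to the block on $\mathcal C$, gives $\lambda_{\max}(\mathcal A_\sigma)>-r_{k+1}$. There are finitely many rules, so $r_k<r_{k+1}$.

*Comparison with [1] and [2].* Let $k=2$ and write $q_{ij}=q(j,\{i\})$. The first-order rows read $\dot p_j=-\delta_jp_j+\sum_lb_{jl}q_{jl}$. In row $(j,\{i\})$, replace $(j,\{i,l\})$ by $(j,\{i\})$. This row becomes
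$$\delta_ip_j-(\delta_i+\delta_j+b_{ij})q_{ij}+\sum_{l\ne i}b_{jl}\,q(l,\{i,j\}).$$
Replacing $q(l,\{i,j\})$ by $q_{il}$ gives the matrix of [1], so $r_2\ge\rho_2$.

Replacing it by $q_{jl}$ gives the matrix of [2], augmented by the variables $q_{ij}$ with $b_{ij}=0$. The column of such a variable contains only the diagonal entry $-\delta_i-\delta_j$. Since $\rho_{\rm nb}\le\delta_{\min}$, these variables do not change $\lambda_{\max}$, and so $r_2\ge\rho_{\rm nb}$. ∎

**Remark 7.** The rules need not be enumerated. For $k<n$, we have $r_k\le z$ if and only if some nonzero monotone $w$ on $\mathcal X_{k+1}$ satisfies
$$\mathcal Qw\ge-zw\quad\text{on }\mathcal X_k.\tag{9}$$
Indeed, the restriction of such a $w$ to $\mathcal X_k$ satisfies $\mathcal A_\sigma w\ge-zw$ for every $\sigma$, and Lemma 1 applies. Conversely, take $w=\bar u$. After normalization, (9) is a linear feasibility problem in at most $n^{k+1}$ variables, so $r_k$ can be found by bisection on $[\rho_1,\delta_{\min}]$.

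### 3.2. Proof of the error bound (4)

We multiply the function $u$ of Lemma 6 by a cutoff in $|S|$ and use the product as a test vector for $\mathcal Q$. Fix $(j,S)\in\mathcal X_k$ and put $s=|S|$. Define
$$U^-=\frac{\sum_{i\in S}\delta_iu(j,S-i)}{u(j,S)},\qquad U^+=\frac{\sum_{l\notin S}b_{Sl}\bar u(j,S+l)+\sum_lb_{jl}\bar u(l,S+j)}{u(j,S)}.$$
Monotonicity gives $U^-\ge\delta_S$, and the eigenvalue equation reads
$$U^++U^-=\delta_j-r_k+\delta_S+\sum_{l\notin S}b_{Sl}.$$
The row sums of $B-D$ show that $r_k\ge\rho_1\ge(1-\alpha)\delta_{\min}$. Therefore $U^+\le\nu\delta_{\min}+\alpha\delta_S$.

Choose positive numbers $d_0,\dots,d_{k-1}$, and put $d_{-1}=0$. Let $f(s)=d_s+\dots+d_{k-1}$ for $s<k$, and $f(s)=0$ for $s\ge k$. The function $w(j,S)=\bar u(j,S)f(|S|)$ satisfies
$$(\mathcal Qw)(j,S)=u(j,S)\bigl[-r_kf(s)-U^+d_s+U^-d_{s-1}\bigr]$$
on $\mathcal X_k$. Outside $\mathcal X_k$ we have $w=0$ and $\mathcal Qw\ge0$. Suppose that
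$$(\nu\delta_{\min}+\alpha\delta_S)\,d_s-\delta_S\,d_{s-1}\le\epsilon f(s)\quad\text{whenever }|S|=s<k.\tag{10}$$
Then $\mathcal Qw\ge-(r_k+\epsilon)w$ on all of $\mathcal X_n$. Since $\lambda_{\max}(\mathcal Q)=-\rho$, Lemma 1 gives $\rho\le r_k+\epsilon$. We verify (10) for two choices of the $d_s$.

First take $d_0=1$ and $d_s=d_{s-1}/(\alpha+\nu/s)$. For $s\ge1$ the left-hand side of (10) is nonpositive, because $\delta_S\ge s\delta_{\min}$. For $s=0$ it equals $\nu\delta_{\min}$, and $f(0)\ge d_{k-1}$. So (10) holds with $\epsilon=\nu\delta_{\min}/d_{k-1}$, which is the first bound in (4).

Next take $d_s=2(k-s)-1$, so that $f(s)=x^2$ with $x=k-s$. Since $\alpha\le1$, the left-hand side of (10) is at most
$$2\delta_{\min}(\nu x-s)=2\delta_{\min}\bigl((1+\nu)x-k\bigr)\le\delta_{\min}\frac{(1+\nu)^2}{2k}\,x^2.$$
This gives the second bound. For equal recovery rates we have $\nu=\alpha$, and the first expression in the minimum telescopes to $k\alpha^k$. ∎

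### 3.3. Proof of the error bound (5)

Let $B$ be symmetric. Reversing time in $\omega$ shows that $P_t$ is symmetric. Independence of disjoint time intervals gives $P_t(i,j)^{2m}\le P_{2mt}(i,i)$. Letting $m\to\infty$ and using (1), we obtain
$$P_t(i,j)\le e^{-\rho t}.\tag{11}$$

*A path formula.* For a path $\gamma$ and times $a\le t$, define
$$R^a_t=\{y:(\gamma_{s-},s)\to(y,t)\text{ for some jump time }s\in(a,t]\text{ of }\gamma\}.$$
These are the nodes infected from positions that $\gamma$ has left since time $a$. Call $\gamma$ *lazy* on $[a,t]$ if $\gamma_r\notin R^a_r$ for all $r\in[a,t]$, and denote this event by $\mathcal L[a,t]$. For fixed $\gamma$, it is a decreasing event determined by $\omega$ on $[a,t]$. Laziness on an interval implies laziness on its subintervals.

An open path ending at $(j,t)$ is lazy if and only if none of its departure points $(\gamma_{s-},s)$ is joined to $(j,t)$. Hence, if $(i,a)\to(j,t)$, exactly one lazy open path joins these points. It follows an arrow precisely when staying would lose the connection to $(j,t)$.

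Under $E_i$, let $\gamma$ be a random walk started at $i$, independent of $\omega$, that jumps from $j$ to $l$ at rate $b_{jl}$. Put $W_t=\exp\int_0^t(b_{\gamma_s}-\delta_{\gamma_s})\,ds$. Let $\omega^\gamma$ be $\omega$ with the arrows of $\gamma$ added and the recovery marks on $\gamma$ removed. The Mecke formula, summed over the number of jumps, gives
$$E\sum_{\gamma\text{ open on }[0,t],\ \gamma_0=i}F(\gamma,\omega)=E_i[W_tF(\gamma,\omega^\gamma)]\qquad(F\ge0).\tag{12}$$

An excursion of another path away from $\gamma$ cannot use an added arrow, even when leaving or rejoining $\gamma$. Almost surely it meets no removed mark either. So it is open in $\omega^\gamma$ if and only if it is open in $\omega$. In particular, laziness means the same in both configurations, and (12) yields
$$P_t(i,j)=E_i[W_t;\ \mathcal L[0,t],\ \gamma_t=j].\tag{13}$$

We also need a version of (11) for the operator norm. It is proved in Appendix A.

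**Lemma 8.** *If $B$ is symmetric, $\kappa\ge1$ and $\|B\|\le\kappa\rho$, then $\|P_t\|\le(220\kappa)^{7\kappa}e^{-\rho t}$ for all $t\ge0$.*

Rescale time so that $\rho=1$. Then $\kappa\ge1$, $\delta_j\ge1$, $b_j\le\kappa$ and $\|B\|\le\kappa$. Put $z=r_k$ and $\epsilon=1-z$. Since $\epsilon\le1-\rho_1\le\kappa$, the bound (5) holds for $k=1$. It is trivial for $k\ge n$. So assume $2\le k<n$, in which case $\epsilon>0$ by (3). Set
$$C=(220\kappa)^{7\kappa},\qquad T=\frac{\log k}{4\kappa},\qquad \phi_j=u(j,\emptyset),$$
with $u$ as in Lemma 6. Lemma 8 gives $e^{zt}\|P_t\|\le Ce^{-\epsilon t}$.

*A submartingale with finite memory.* Let $a(t)=\max\{0,(\lfloor t/T\rfloor-1)T\}$ and $S_t=R_t^{a(t)}$. Define
$$\tau_1=\inf\{t:\gamma_t\in R^0_t\},\qquad\tau_2=\inf\{t:|S_t|\ge k\},\qquad\tau=\tau_1\wedge\tau_2.$$
Between multiples of $T$, the set $S_t$ evolves as an SIS process and also gains the node $\gamma_{t-}$ at each jump of $\gamma$. Before $\tau$ we have $(\gamma_t,S_t)\in\mathcal X_k$. By (2) and the symmetry of $B$, the process
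$$M_t=e^{zt}W_t\,\bar u(\gamma_t,S_t)$$
then has drift $e^{zt}W_t(z\bar u+\mathcal Q\bar u)(\gamma_t,S_t)=0$.

At multiples of $T$ the set $S_t$ can only shrink, so $M_t$ can only increase. Thus $M_{t\wedge\tau}$, which is bounded on bounded intervals, is a submartingale. By (13), $E_i[M_t;\tau>t]\le e^{zt}(P_t\phi)_i\to0$. Since $\bar u(j,S)\le\phi_j$, and $\bar u(j,S)=0$ for $j\in S$, we conclude that
$$\phi\le F+G,\tag{14}$$
where
$$\begin{aligned}F_i&=E_i[e^{z\tau_1}W_{\tau_1}\phi_{\gamma_{\tau_1}};\ \tau_1<\infty,\ \gamma_{\tau_1}\notin S_{\tau_1}],\\ G_i&=E_i[e^{z\tau_2}W_{\tau_2}\phi_{\gamma_{\tau_2}};\ \tau_2<\tau_1].\end{aligned}$$

*Estimate of $F$.* On the event defining $F$, the walk is reached from a departure point with time $s\le\tau_1-T$. Just before $\tau_1$, the walk is at some node $j$ and that departure point is joined to some node $y$. At $\tau_1$, either the walk jumps to $y$ or an arrow goes from $y$ to $j$. Each of these events has rate $b_{jy}$. Hence
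$$F_i\le\int_0^\infty e^{zt}E_i\Bigl[W_t\mathbf 1_{\mathcal L[0,t]}\sum_{s}\sum_y\mathbf 1_{\{(\gamma_{s-},s)\to(y,t)\}}\,b_{\gamma_ty}(\phi_y+\phi_{\gamma_t})\Bigr]dt,$$
where $s$ runs over the jump times in $(0,t-T]$.

Given $\gamma$, the Harris inequality and (11) allow us to replace the connection indicator by $e^{-(t-s)}$. We then require laziness only on $[0,s)$ and on $[s,t]$ separately, and apply (13) to each piece. With $\ell=t-s$, this gives
$$F\le\int_0^\infty\!\!\int_T^\infty e^{z(s+\ell)}e^{-\ell}\,P_sBP_\ell(B+\kappa I)\phi\,d\ell\,ds.$$
Since $e^{-T}=k^{-1/(4\kappa)}$,
$$\|F\|\le2C^2\kappa^2\,\epsilon^{-1}k^{-1/(4\kappa)}\|\phi\|.\tag{15}$$

*Estimate of $G$.* Suppose that $\tau_2<\tau_1$, and let $a=a(\tau_2)$. Then $\mathcal L[0,a]$ holds and $\tau_2\le a+2T$. Moreover, $\tau_2$ is the first time at which $|R^a_t|\ge k$, because $R^a_t\subset S_t$ for $a\le t\le\tau_2$, with equality at $\tau_2$.

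Let $\zeta=\inf\{t:|R^0_t|\ge k\}$ and $Z(j,l)=\Pr_j(\zeta\le2T,\ \gamma_\zeta=l)$. For $t\le2T$ we have $e^{zt}W_t\le e^{2\kappa T}=\sqrt k$. The Markov property at time $a$ and (13) give
$$G\le\sqrt k\sum_{a\in\{0,T,2T,\dots\}}e^{za}P_aZ\phi.$$

The process $1+|R^0_t|$ is dominated by a Yule process with birth rate $\kappa$ per individual. That process has a geometric distribution at time $2T$, so the row sums of $Z$ are at most $(1-e^{-2\kappa T})^k\le e^{-\sqrt k}$.

The counting measure is invariant for the walk. Thus the $l$th column sum of $Z$ is at most
$$\sum_j\Pr\nolimits_j(\gamma\text{ visits }l\text{ by time }2T)\le1+2\kappa T\le\sqrt k.$$
The norm of a nonnegative matrix is at most the geometric mean of its largest row and column sums, so $\|Z\|\le k^{1/4}e^{-\sqrt k/2}$.

Since $\epsilon\le\kappa$ and $1/T\le6\kappa$, we have $\sum_ae^{-\epsilon a}\le1+1/(\epsilon T)\le7\kappa/\epsilon$. Using $ke^{-\sqrt k/2}\le3$, we obtain
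$$\|G\|\le21C\kappa\,\epsilon^{-1}k^{-1/4}\|\phi\|.\tag{16}$$

Combining (14)–(16) yields
$$\epsilon\le3C^2\kappa^2k^{-1/(4\kappa)}\le(220\kappa)^{16\kappa}k^{-1/(4\kappa)},$$
which is (5).

The last assertion of the theorem is immediate if $\rho\le\eta\Lambda$. Otherwise $\kappa\le1/\eta$, and the right-hand side of (5) is at most $\Lambda(220/\eta)^{16/\eta}k^{-\eta/4}$. For the stated $k$, this is at most $\eta\Lambda$. ∎

## 4. Examples

In place of simulations, we test the theorem on two families that can be analyzed by hand. Let $\phi$ be a positive vector with $(B-D)\phi=-\rho_1\phi$. For $w(j,S)=\phi_j$, equation (2) gives
$$(\mathcal Qw)(j,S)=-\rho_1\phi_j-\sum_{i\in S}(b_{ij}\phi_j+b_{ji}\phi_i).$$
By Remark 7, for $k<n$,
$$r_k\le\rho_1+(k-1)\max_{i,j}\bigl(b_{ij}+b_{ji}\phi_i/\phi_j\bigr).\tag{17}$$

**Example 9 (the order $1/k$ is optimal at $\alpha=1$).** Let $\delta_i=1$ and $b_{ij}=1/n$ for all $i\ne j$. Then $\rho_1=1/n$, and (17) gives $r_k\le2k/n$.

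The number $s$ of infected nodes increases at rate $s(n-s)/n$ and decreases at rate $s$. Let $V(s)=s+\sqrt n\,(1-e^{-s/\sqrt n})$, so that $s\le V(s)\le2s$. Its drift is at most
$$-\frac{s^2}n+\sqrt n\,s\,e^{-s/\sqrt n}\Bigl(2-2\cosh\frac1{\sqrt n}\Bigr)\le-\frac s{\sqrt n}\Bigl(\frac s{\sqrt n}+e^{-s/\sqrt n}\Bigr)\le-\frac{V(s)}{2\sqrt n}.$$
Hence $\rho\ge1/(2\sqrt n)$. For $n=64k^2$ we obtain $\rho-r_k\ge1/(32k)$.

**Example 10 (uniform convergence fails for directed networks with $\alpha>1$).** Fix $\alpha>1$ and let $\delta_i=1$. Arrange $2\ell$ layers of $m$ nodes in a ring. Each node of layer $a-1$ infects each node of layer $a$ at rate $\beta_a/m$, where $\beta_a=\alpha$ for $1\le a\le\ell$ and $\beta_a=1/\alpha$ for $\ell<a\le2\ell$. All row and column sums of $B$ are at most $\alpha$.

The vector equal to $\beta_1\cdots\beta_a$ on layer $a$ satisfies $B\phi=\phi$. So $\rho_1=0$, and (17) gives $r_k\le k(\alpha+1)/m$.

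To bound $\rho$, let $T=8\ell\log(2\alpha)$. The expected number of open paths on $[0,T]$ from a given node with fewer than $3\ell$ jumps is at most
$$e^{-T}\sum_{a<3\ell}\frac{(\alpha T)^a}{a!}\le e^{-T/2}(2\alpha)^{3\ell}\le\alpha^{-\ell}.$$
Any other open path contains $\ell$ consecutive jumps into the layers $\ell+1,\dots,2\ell$. The expected number of open segments of this kind starting in $[0,T]$ is at most $mT\alpha^{-\ell}$. Indeed, there are on average $mT/\alpha$ possible first arrows, and each further jump contributes a factor $1/\alpha$.

It follows that $\lambda_{\max}(P_T)\le2\ell m(mT+1)\alpha^{-\ell}$. By (1),
$$\liminf_{\ell\to\infty}\rho\ge\frac{\log\alpha}{8\log(2\alpha)}.$$
For any $k$, choosing first $m$ and then $\ell$ large gives $\rho-r_k\ge\log\alpha/(9\log(2\alpha))$. Thus the restriction $\alpha\le1$ in part 2 of Theorem 4 is sharp, and symmetry cannot be omitted from part 3.

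## 5. Conclusion

We have placed the two known second-order bounds on the SIS decay rate in a hierarchy of Metzler closures. On every strongly connected network, the optimal bounds increase strictly with the order and end at the exact rate. For directed networks with unit recovery rates and total infection rates at most $\alpha$, they converge uniformly exactly when $\alpha\le1$. For symmetric networks, their positive parts converge uniformly under any fixed bound on the rates at a node.

The constants in the symmetric case are large, and we have not tried to optimize them. We do not know the best exponent in (5), or how small the order in Theorem 5 can be taken.

## Appendix A. Proof of Lemma 8

Rescale time so that $\rho=1$. Then $\delta_j\ge1$ and $\|P_t\|\le\|e^{(B-D)t}\|\le e^{(\kappa-1)t}$. Let $C_*=\sup_te^t\|P_t\|$, which is finite by (1). Choose $h>0$ with $e^h\|P_h\|\ge C_*/2$, and a unit vector $v\ge0$ with $P_hv=\|P_h\|v$.

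*Size-biasing.* Run the walk on $[-h,h]$, and let $W$ be its weight over this interval. By (13), the formula
$$\widetilde E[F]=\|P_h\|^{-2}\sum_iv_i\,E_i\bigl[W\,v_{\gamma_h}F;\ \mathcal L[-h,0]\cap\mathcal L[0,h]\bigr]$$
defines a probability law $\widetilde\Pr$ for $(\gamma,\omega)$.

Let $N$ be the number of nodes $y$ with $(\gamma_{-h},-h)\to(y,0)\to(\gamma_h,h)$ in $\omega^\gamma$. For given endpoints, these nodes correspond bijectively to the open paths that are lazy on both halves. Summing $1/N$ over those paths therefore gives the indicator that the endpoints are joined. By (12),
$$v^\top P_{2h}v=\|P_h\|^2\,\widetilde E[1/N].$$
Multiplying by $e^{2h}$ gives $C_*\ge(C_*/2)^2\widetilde E[1/N]$, that is,
$$C_*\le4/\widetilde E[1/N].\tag{18}$$
It remains to show that $N$ is bounded with probability at least $1/4$.

*Regularity of the path.* Cut $[-h,h]$ at $0$, at the jump times of $\gamma$, and at the times $t$ where $\int_0^t\delta_{\gamma_s}ds$ is an integer. In the interior of each resulting closed interval $I$, the path stays at one node $\gamma_I$, and $\delta_{\gamma_I}|I|\le1$. Put $d_I=\max_{t\in I}|t|$ and
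$$Y^-=\sum_{I\subset[-h,0]}e^{-d_I/2},\qquad Y^+=\sum_{J\subset[0,h]}e^{-d_J/2}.$$

For $0\le x\le h$, let $X_x$ be the number of jumps in $[0,x]$ plus $\int_0^x\delta_{\gamma_s}ds$. The factor $e^{X_x}$ cancels the recovery weight on $[0,x]$ and multiplies the weight of each jump there by $e$. Weakening $\mathcal L[0,h]$ to $\mathcal L[x,h]$, we obtain
$$\widetilde E[e^{X_x}]\le\frac{v^\top\exp(exB)\,P_{h-x}v}{\|P_h\|}\le2e^{(e\kappa+1)x}.$$
The last step uses $\|P_{h-x}\|\le C_*e^{x-h}\le2e^x\|P_h\|$. By Jensen's inequality, $\widetilde E[X_x]\le1+4\kappa x$.

At most $1+X_{x\wedge h}$ intervals $J\subset[0,h]$ have $d_J\le x$. Hence
$$\widetilde E[Y^+]\le\int_0^\infty\tfrac12e^{-x/2}(2+4\kappa x)\,dx\le10\kappa.$$
The same bound holds for $Y^-$, by weakening $\mathcal L[-h,0]$ to $\mathcal L[-h,-x]$. By Markov's inequality, both $Y^-$ and $Y^+$ are at most $40\kappa$ with $\widetilde\Pr$-probability at least $1/2$. In that case,
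$$e^2Y^-Y^+\le K/4,\qquad\text{where }K=(220\kappa)^2.\tag{19}$$

*Counting excursions.* Fix a path $\gamma$ satisfying (19). For $I\subset[-h,0]$ and $J\subset[0,h]$, let $N_{IJ}$ be the number of nodes $y$ such that an $\omega$-open path runs from $\{\gamma_I\}\times I$ through $(y,0)$ to $\{\gamma_J\}\times J$. Each $y\ne\gamma_0$ counted by $N$ lies on an excursion away from $\gamma$, and this excursion is open in $\omega$. Thus
$$N\le1+\sum_{I,J}N_{IJ}.$$

Under the original law of $\omega$, the event that the two segments carry no recovery mark is increasing and has probability at least $e^{-2}$. On this event, a path counted by $N_{IJ}$ extends to an open path from $(\gamma_I,-d_I)$ to $(\gamma_J,d_J)$. The Harris inequality and (11) give
$$\begin{aligned}\Pr(N_{IJ}>0)&\le e^2P_{d_I+d_J}(\gamma_I,\gamma_J)\le e^2e^{-(d_I+d_J)},\\ E[N_{IJ}]&\le e^2(P_{d_I}P_{d_J})(\gamma_I,\gamma_J)\le e^2e^{(\kappa-1)(d_I+d_J)}.\end{aligned}$$
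Under $\widetilde\Pr(\,\cdot\mid\gamma)$, the configuration $\omega$ is conditioned on a decreasing event. By the Harris inequality again, both bounds remain valid under this law.

Let $\ell=2\log K$. By (19), the conditional probability that $N_{IJ}>0$ for some pair with $d_I+d_J>\ell$ is at most
$$e^2e^{-\ell/2}Y^-Y^+\le1/4.$$
The sum of $N_{IJ}$ over the other pairs has conditional mean at most
$$e^2e^{\kappa\ell}Y^-Y^+\le K^{2\kappa+1}/4.$$
So $N\le1+K^{2\kappa+1}\le2K^{3\kappa}$ with conditional probability at least $1/2$.

It follows that $\widetilde E[1/N]\ge1/(8K^{3\kappa})$. By (18),
$$C_*\le32(220\kappa)^{6\kappa}\le(220\kappa)^{7\kappa}.\qquad∎$$

## Appendix B. Proof of Theorem 5

We approximate $P_T$ from finitely many derivatives at $t=0$ and then apply Lemma 8. The approximation follows the analytic continuation method of Barvinok [13], which Wild and Alhambra [14] applied to time evolution. The skew-symmetric coupling in (20) is familiar from the Reggeon field theory description of the contact process [15].

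Rescale time so that $L=1$. Let $\mu^{(a)}$ be the vector of moments $E[\prod_{i\in U}x_i]$ with $|U|=a$. Since $B$ is symmetric, applying the generator to these products gives
$$\dot\mu^{(a)}=H_a\mu^{(a)}+G_{a-1}^\top\mu^{(a-1)}-G_a\mu^{(a+1)},\qquad1\le a\le n.\tag{20}$$
Here $G_0=G_n=0$, and
$$(G_aw)_U=\sum_{l\notin U}b_{Ul}w_{U+l},\qquad(H_aw)_U=\sum_{i\in U,\,l\notin U}b_{il}w_{U-i+l}-\Bigl(\delta_U+\sum_{i,l\in U}b_{il}\Bigr)w_U.$$
Write (20) as $\dot\mu=\mathcal M\mu$, and let $\Pi_a$ be the coordinate projection onto the orders at most $a$. Then $P_t$ is the first-order block of $e^{\mathcal Mt}$, and so it extends to an entire function of $t$.

*Bounds on the blocks.* Since $\|B\|\le1$, we have $\sum_lb_{Ul}^2\le a$ for $|U|=a$. The Cauchy–Schwarz inequality gives $\|G_a\|^2\le a(a+1)$.

The off-diagonal part of the symmetric matrix $H_a$ has the quadratic form
$$\sum_{|U|=a-1}\ \sum_{i,l\notin U}b_{il}\,w_{U+i}\,w_{U+l},$$
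whose absolute value is at most $a\|w\|^2$. The diagonal entries of $H_a$ lie in $[-2a,0]$, so its eigenvalues lie in $[-3a,a]$. Therefore $\|\Pi_a\mathcal M\|\le6a$. Since $\Pi_a\mathcal M=\Pi_a\mathcal M\Pi_{a+1}$,
$$\Pi_1\mathcal M^m=\Pi_1\mathcal M^m\Pi_{m+1},\qquad\|\Pi_1\mathcal M^m\|\le6^mm!.\tag{21}$$

*Bounds on the derivatives.* Start (20) from a nonnegative vector supported on order one. The solution is a nonnegative combination of the moment vectors of processes started from single nodes, so it stays nonnegative. Hence
$$\frac d{dt}\sum_ae^{-2at}\|\mu^{(a)}\|^2\le2\sum_a\bigl(e^{-2(a+1)t}-e^{-2at}\bigr)(\mu^{(a)})^\top G_a\mu^{(a+1)}\le0.$$
The norm of a nonnegative matrix is attained on a nonnegative vector, so $\|\Pi_ae^{\mathcal Mt}\Pi_1\|\le e^{at}$. With (21), we obtain
$$\Bigl\|\frac{d^mP_t}{dt^m}\Bigr\|\le6^m\,m!\,e^{(m+1)t}\qquad(t\ge0).\tag{22}$$

*Continuation to time $T$.* Put
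$$T=\eta^{-1}\log\bigl(3(220/\eta)^{7/\eta}\bigr),\qquad c=e^{-T-1}/24,\qquad\theta=1-e^{-(T+1)/c}.$$
By (22) and Taylor expansion, $\|P_t\|\le2e^{T+1}$ for all complex $t$ within distance $2c$ of $[0,T+1]$.

The function $\psi(w)=-c\log(1-\theta w)$ maps the closed unit disc into this region. Indeed, its real part lies in $[-c\log2,T+1]$ and its imaginary part in $[-c\pi/2,c\pi/2]$. Also, $\psi(0)=0$ and $\psi(w_0)=T$ for $w_0=(1-e^{-T/c})/\theta\in(0,1)$.

Expand $P_{\psi(w)}=\sum_mC_mw^m$. Cauchy's estimate gives $\|C_m\|\le2e^{T+1}$. Choose $k$, depending only on $\eta$, such that
$$2e^{T+1}w_0^k/(1-w_0)\le e^{-T}.$$
Then $\widetilde P=\sum_{m<k}C_mw_0^m$ satisfies $\|\widetilde P-P_T\|\le e^{-T}$.

Since $\psi(0)=0$, the matrix $\widetilde P$ is a linear combination of the first-order blocks of $I,\mathcal M,\dots,\mathcal M^{k-1}$, with coefficients depending only on $\eta$. These blocks involve only the equations (20) of order at most $k$, and they can be computed in $n^{O(k)}$ operations.

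Finally, set
$$\tilde r=\max\bigl\{0,\ -T^{-1}\log(\|\widetilde P\|+e^{-T})\bigr\}.$$
By (1), $\|\widetilde P\|+e^{-T}\ge\|P_T\|\ge e^{-\rho T}$, so $\tilde r\le\rho$. If $\rho\le\eta$, then $\tilde r\ge0\ge\rho-\eta$. Otherwise Lemma 8 applies with $\kappa=1/\eta$. Since $\rho\le1$, it gives
$$\|\widetilde P\|+e^{-T}\le\|P_T\|+2e^{-T}\le3(220/\eta)^{7/\eta}e^{-\rho T}=e^{-(\rho-\eta)T}.$$
Hence $\tilde r\ge\rho-\eta$. ∎
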